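# Nonlinear Dirac Convolutional Networks: Sharp Asymptotics of the Dirichlet Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirac convolutional networks (DCNs) pass signals between adjacent ranks of a simplicial complex. Their behaviour at large depth is known for linear layers with symmetric or skew-symmetric weights. The Rayleigh quotient $\mathcal R$ is conserved by the skew-symmetric flow, and in the other cases it tends to the top Laplacian eigenvalue $\mu_1$. We extend this theory to nonlinear residual layers and to weights without symmetry, for inputs of any size. First, the known limits and exact rates persist when any bounded nondecreasing Lipschitz function is added to the linear activation. Second, for every non-nilpotent weight matrix, a leaky ReLU with slope $\alpha$ near $1$ leaves a gap $\mu_1-\mathcal R$ of exact order $(1-\alpha)^2$. Third, for invertible skew-symmetric weights, rectifiers overturn the linear picture. The flow oversmooths, with $\mathcal R\asymp t^{-2}$, and its Euler discretization with step $\tau$ satisfies $(\mu_1-\mathcal R)/\mathcal R\asymp(1-\alpha)^2/\tau^2$ at large depth. We also compute the leading constant in this law.

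## 1 Introduction

The normalized Dirichlet energy records which frequencies dominate a deep graph or simplicial network (Di Giovanni et al., 2023). Anonymous (2026) introduced DCNs and determined the asymptotics of this quantity under two assumptions: the layers are linear, and the weight matrix is symmetric or skew-symmetric. That paper leaves nonlinear layers open.

An entrywise activation mixes the eigenspaces, so the dynamics can no longer be diagonalized. The closest nonlinear result we know of is due to Liao et al. (2026). It treats a single rank, symmetric weights and activations tangent to the identity. It reaches infinite depth only for small inputs and contracting dynamics. A Dirac layer is never contracting, so other arguments are needed.

This paper proves the following.

- **Saturating activations.** All three known convergence statements, with their exact rates, hold for $\rho=\mathrm{id}+\phi$ with $\phi$ bounded, nondecreasing and Lipschitz. The function $\phi$ need not be small. One of the three cases needs a step-size bound (Theorem 3.1).
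- **Arbitrary weights.** We remove the symmetry assumption and find the exact order of the error caused by a nearly linear activation (Theorem 3.2 and Proposition 4.2).
- **Rectifiers in continuous time.** Conservation of the Rayleigh quotient turns into decay of exact order $t^{-2}$, at every rank and for every non-harmonic input (Theorem 4.3).
- **Rectifiers in discrete time.** One two-sided law describes the whole transition from the highest frequency to oversmoothing (Theorem 4.4).

## 2 Background

**Signals and energy.** Fix a finite simplicial complex $\mathcal X$ and a rank $1\le i\le\dim\mathcal X$. Orient each simplex by the increasing order of its vertices. Let $B$ be the boundary matrix $B_i$ or its root-to-leaf normalization $W_{i-1}^{-1/2}B_iW_i^{1/2}$, where the $W_k$ are positive diagonal matrices (Viganò et al., 2026).

A signal is a pair $X=(x,y)\in\mathbb R^{N_{i-1}\times d_{i-1}}\times\mathbb R^{N_i\times d_i}$, viewed as a block-diagonal matrix. Signals carry the Frobenius norm $\|\cdot\|$, and $|\cdot|$ is the entrywise absolute value. Set

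$$D=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad L=D^2,\qquad \mathcal E(X)=\|DX\|^2,\qquad \mathcal R(X)=\frac{\mathcal E(X)}{\|X\|^2}.$$

Let $\mu_1>\mu_2$ be the two largest distinct eigenvalues of $L$, and let $P_\mu$ be its spectral projections. We call signals in $\ker L$ *harmonic* and write $\Pi=P_0$. Then

$$\mu_1-\mathcal R(X)=\sum_\mu(\mu_1-\mu)\frac{\|P_\mu X\|^2}{\|X\|^2}.\tag{1}$$

**Nonlinear DCNs.** A weight matrix $\Theta=\begin{pmatrix}0&\Psi\\\Phi&0\end{pmatrix}$ defines the operator

$$\mathcal AX=DX\Theta=(By\Phi,\;B^\top x\Psi).$$

It commutes with $L$, and it is symmetric or skew-symmetric when $\Theta$ is. We write $\mathcal A^+$ for its pseudoinverse and $\theta_{\min},\theta_{\max}$ for the extreme singular values of $\Theta$. Put $\Lambda=\|\mathcal A\|_{\rm op}=\theta_{\max}\sqrt{\mu_1}$.

Following Di Giovanni et al. (2023) and Gravina et al. (2023), we place an entrywise Lipschitz activation $\rho$ in the residual branch:

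$$\dot X_t=\rho(\mathcal AX_t),\tag{C}$$

$$X_{t+1}=X_t+\tau\rho(\mathcal AX_t),\qquad\tau>0.\tag{E}$$

The leaky ReLU is $\sigma_\alpha(s)=\max(s,\alpha s)$. We abbreviate $\mathcal R_t=\mathcal R(X_t)$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants for large $t$.

**The linear theory.** Let $M_\mu=e^{\sqrt\mu\,\Theta}$ for (C) and $M_\mu=I+\tau\sqrt\mu\,\Theta$ for (E). Let $r(\mu)$ be the spectral radius of $M_\mu$. For $\rho=\mathrm{id}$ and $\Theta\ne0$, Propositions 4.1 and 4.2 of Anonymous (2026) state that almost every input satisfies

$$\mathcal R_t\to\mu_1,\qquad \mu_1-\mathcal R_t\asymp\big(r(\mu_2)/r(\mu_1)\big)^{2t}\tag{2}$$

in the following cases.

| Case | Model | Weights | $r(\mu)$ |
|---|---|---|---|
| I | (C) | symmetric | $e^{\theta_{\max}\sqrt\mu}$ |
| II | (E) | symmetric | $1+\tau\theta_{\max}\sqrt\mu$ |
| III | (E) | skew-symmetric | $(1+\tau^2\theta_{\max}^2\mu)^{1/2}$ |

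In the remaining case, (C) with skew-symmetric weights, both $\|X_t\|$ and $\mathcal E(X_t)$ are constant.

## 3 Nonlinear DCNs That Select the Highest Eigenvalue

This section removes linearity from (2), and then symmetry. The proofs are in Appendix A.

### 3.1 Saturating Activations Keep the Linear Rates

**Theorem 3.1 (Saturating asymptotics).** *Let $\rho=\mathrm{id}+\phi$, where $\phi$ is bounded, nondecreasing and Lipschitz, and let $\Theta\neq0$. Consider case I, case III with any $\tau>0$, or case II with $\tau\Lambda(1+\operatorname{Lip}\phi)<1$.*

*If $\mu_2>0$, then (2) holds for almost every input. If $\mu_2=0$, then $\mu_1-\mathcal R_t=O(t^2r(\mu_1)^{-2t})$ for almost every input.*

After rescaling $\Theta$, this covers $\tanh(s)+cs$ for every $c>0$. This activation is odd, so the layer is equivariant under changes of orientation.

Growing modes dominate a bounded perturbation. The difficulty is to show that the nonlinear phase does not erase the leading modes on a set of inputs of positive measure. We rule this out by proving that $\phi$ can only increase the expansion of volume.

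### 3.2 Symmetry of the Weights Is Not Needed

Let $m(\mu)$ be the size of the largest Jordan block of $M_\mu$ whose eigenvalue has modulus $r(\mu)$.

**Theorem 3.2 (Arbitrary weights).** *For (E), let $\tau>0$ and let $\Theta$ be non-nilpotent. For (C), let $\Theta$ have an eigenvalue off the imaginary axis. There are $\varepsilon_0,C>0$, depending only on $B,\Theta,\tau$, such that the following hold.*

*(a) If $\rho(0)=0$ and all difference quotients of $\rho$ lie in $[1-\varepsilon,1]$ with $\varepsilon\le\varepsilon_0$, then almost every input satisfies*
$$\limsup_{t\to\infty}(\mu_1-\mathcal R_t)\le C\varepsilon^2.$$

*(b) If $\rho=\mathrm{id}$, then almost every input satisfies*
$$\mathcal R_t\to\mu_1,\qquad\mu_1-\mathcal R_t\asymp t^{2(m(\mu_2)-m(\mu_1))}\big(r(\mu_2)/r(\mu_1)\big)^{2t}.$$

Part (b) contains (2). Proposition 4.2 shows that the order $\varepsilon^2$ in (a) is attained for every complex and every admissible $\Theta$.

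## 4 Rectified DCNs Drift into the Harmonic Space

Throughout this section $\varepsilon=1-\alpha$. The proofs are in Appendix B. The results rest on a property shared by all ranks.

**Lemma 4.1 (Positive cocycle).** *There is $h\in\mathbb R^{N_{i-1}\times d_{i-1}}$ with $\|h\|=1$, $B^\top h=0$ and smallest entry $h_{\min}>0$.*

A linear layer conserves $\langle h,x_t\rangle$. A rectifier increases it, whatever the weights are.

**Proposition 4.2 (The top eigenvalue is out of reach).** *Let $\rho=\sigma_\alpha$ with $0\le\alpha<1$. The bound*
$$\liminf_{t\to\infty}(\mu_1-\mathcal R_t)\ge c\,\varepsilon^2$$
*holds, with $c>0$ independent of $\alpha$ and of the input, in each of these situations:*

*(a) in the setting of Theorem 3.2, for $\varepsilon\le\varepsilon_0$ and almost every input;*

*(b) for (E) with layer-dependent weights $\Theta_t$ whose singular values lie in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$, along every trajectory with unbounded Dirichlet energy.*

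### 4.1 Continuous Skew-Symmetric DCNs Oversmooth

**Theorem 4.3 (Continuous asymptotics).** *Let $\Theta$ be skew-symmetric and invertible. Let $\rho$ be nondecreasing, with $s\rho(s)>0$ for $s\ne0$. For every non-harmonic input, the solution of (C) has the following properties.*

*(a) The energy $\mathcal E(X_t)$ stays between two positive constants.*

*(b) Suppose also that $\rho(s)\ge s$ for all $s$, strictly for $s<0$, as for leaky ReLU and ELU. Then $\|X_t\|\asymp t$ and $\mathcal R_t\asymp t^{-2}$. For $\rho=\sigma_\alpha$ with $0<\alpha<1$,*
$$\frac{4\alpha}{\theta_{\max}^2}\le\liminf_{t\to\infty}\varepsilon^2t^2\mathcal R_t\le\limsup_{t\to\infty}\varepsilon^2t^2\mathcal R_t\le\frac{16}{\alpha\,\theta_{\min}^2h_{\min}^2}.\tag{3}$$

*The decay persists when all ranks are coupled.*

*(c) Let $\rho$ be as in (b). Replace $\mathcal A$ by the sum of the operators for $i=1,\dots,\dim\mathcal X$, each with invertible skew-symmetric weights, and allow any orientation. For almost every input, $X_t/t$ converges to a nonzero element of the kernel of the full Hodge Laplacian. The Rayleigh quotient of that Laplacian is $\asymp t^{-2}$.*

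The constants in (3) depend neither on the input nor on a spectral gap.

The condition $\alpha>0$ is needed. Take a single unnormalized edge, $\Phi=-\Psi=1$ and ReLU. If $y>0$ and the second vertex carries the larger value, then only that vertex moves, and $\mathcal R_t\to\mu_1/2$.

### 4.2 The Euler Discretization Obeys a Crossover Law

We locate the Rayleigh quotient between its two extremes by

$$\Delta_t=\frac{\mu_1-\mathcal R_t}{\mathcal R_t},\qquad\text{so that}\qquad\mathcal R_t=\frac{\mu_1}{1+\Delta_t}.$$

**Theorem 4.4 (Forward-Euler asymptotics).** *Let $\Theta$ be skew-symmetric and invertible, and fix $\alpha_0\in(0,1)$. There are $c_0,C>0$, depending only on $B,\Theta,\alpha_0$, such that (E) with $\rho=\sigma_\alpha$ has the following properties for all $\alpha\in[\alpha_0,1]$ and $0<\tau\le1/\Lambda$.*

*(a) Almost every input satisfies*
$$\frac1C\,\frac{\varepsilon^2}{\tau^2}\le\liminf_{t\to\infty}\Delta_t\le\limsup_{t\to\infty}\Delta_t\le C\,\frac{\varepsilon^2}{\tau^2}.\tag{4}$$
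*The lower bound holds for every non-harmonic input. So does the upper bound when $\varepsilon\ge c_0\tau$.*

*(b) Suppose that $\Lambda$ is a simple singular value of $y\mapsto By\Phi$, with unit left and right singular vectors $u,w$. Then $\kappa=\Pi(|u|,|w|)$ is nonzero. For $0<\varepsilon\le c_0\tau$ and almost every input, every limit point of $\Delta_t$ equals*
$$\frac{4\|\kappa\|^2}{\pi^2}\Big(\frac{\varepsilon}{\tau\Lambda}\Big)^2\big(1+O(\tau)\big),\tag{5}$$
*where the implied constant depends only on $B,\Theta,\alpha_0$.*

**Comparison with the linear case.** At $\alpha=1$, (4) is the known convergence to $\mu_1$. That conclusion remains approximately true exactly when $1-\alpha\ll\tau$. For fixed $\alpha<1$, the Rayleigh quotient at large depth is of order $\tau^2$, so small steps cause oversmoothing.

**The role of normalization.** Root-to-leaf normalization gives $\mu_1\le1$ (Viganò et al., 2026). The step-size conditions can then be checked from the weights and the activation alone. On a normalized tree with one channel per rank, $\mu_1=1$, the vector $|u|$ is harmonic, and there are no cycles. Hence $\|\kappa\|=1$, and in the range of (b) the limit points of $\mathcal R_t$ are

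$$\Big(1+\frac{4(1-\alpha)^2}{\pi^2\tau^2\theta_{\max}^2}\big(1+O(\tau)\big)\Big)^{-1}.$$

Reducing $\tau\Lambda$ only slows the linear network. For a rectified network it changes the limit.

## 5 Related Work

**Spectral asymptotics.** Di Giovanni et al. (2023) classify linear graph convolutions with symmetric weights. For nonlinear layers they prove that an energy is monotone. Liao et al. (2026) obtain a rank-wise simplicial classification and the local nonlinear extension described in Section 1, with the activation applied after the residual sum. Chen et al. (2025) express the oversmoothing rate of linear residual graph networks with general weights through spectral radii and Lyapunov exponents. Theorem 3.2(b) is an elementary Dirac counterpart of their deterministic formula.

**Conservative networks and games.** Antisymmetric layers go back to Haber & Ruthotto (2017) and were brought to graphs by Gravina et al. (2023). The conserved quantity behind Theorem 4.3(a) is the known Hamiltonian of such layers (Galimberti et al., 2021; see also Heilig et al., 2024).

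For ReLU and skew-symmetric weights, (C) is an unnormalized form of the game dynamics of Brown & von Neumann (1950), whose convergence proof uses the same quantity. In zero-sum games, explicit steps are known to increase a convex energy (Bailey & Piliouras, 2018) and to expand volume (Cheung & Piliouras, 2019). We use both ideas.

**Classical tools.** Invariant cones and conjugacies built from iterates are standard (Katok & Hasselblatt, 1995). Measuring volume by an indefinite quadratic form follows Wojtkowski (2001). We also use the virial identity of mechanics, first-order averaging (Sanders et al., 2007), and the positivity of determinants on the moment curve (Ziegler, 1995).

## 6 Conclusion

The linear asymptotics of DCNs survive bounded monotone nonlinearities of any size, and they do not require symmetric weights. They fail under every rectifier, however weak, because rectification feeds a harmonic signal that exists at each rank. We determined the exact order of this effect.

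**Limitations and open questions.** Theorem 3.2(a) is perturbative in the activation, and most constants depend on the complex. Except in Proposition 4.2(b), weights are shared across layers. For $i\ge2$, the single-coupling results of Section 4 use the vertex-order orientation. We do not determine the limit for $\tanh$ without a leak, or the growth of the norm in the skew-symmetric flow with an odd activation.

## References

Anonymous. Dirac convolutional neural networks for simplicial complexes. Submitted to ICLR 2027, 2026.

J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *ACM EC*, 2018.

G. W. Brown and J. von Neumann. Solutions of games by differential equations. *Contributions to the Theory of Games I*, 1950.

Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy, and P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.

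Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.

F. Di Giovanni, J. Rowbottom, B. P. Chamberlain, T. Markovich, and M. M. Bronstein. Understanding convolution on graphs via energies. *TMLR*, 2023.

C. L. Galimberti, L. Furieri, L. Xu, and G. Ferrari-Trecate. Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design. arXiv:2105.13205, 2021.

A. Gravina, D. Bacciu, and C. Gallicchio. Anti-symmetric DGN: a stable architecture for deep graph networks. *ICLR*, 2023.

E. Haber and L. Ruthotto. Stable architectures for deep neural networks. arXiv:1705.03341, 2017.

S. Heilig et al. Port-Hamiltonian architectural bias for long-range propagation in deep graph networks. arXiv:2405.17163, 2024.

A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

I. Liao, M. Krahn, E. Ulusoy, L. Bastian, and T. Birdal. Hodge spectral concentration in simplicial complex neural networks. arXiv:2611.41894, 2026.

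J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

F. Viganò, T. Birdal, M. T. Schaub, and M. Barahona. Root-to-leaf path random walks, normalized Hodge Laplacians, and Cheeger inequalities on simplicial complexes. arXiv:2604.27241, 2026.

M. P. Wojtkowski. Monotonicity, J-algebra of Potapov and Lyapunov exponents. *Proc. Sympos. Pure Math.* 69, 2001.

G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Proofs for Section 3

In both appendices, $z_t=\mathcal AX_t=(p_t,q_t)$ denotes the pre-activation. It lies in $V=\operatorname{im}\mathcal A$ and solves $\dot z=\mathcal A\rho(z)$ or $z_{t+1}=z_t+\tau\mathcal A\rho(z_t)$. A null set of values $z_0\in V$ corresponds to a null set of inputs. We write $M=e^{\mathcal A}$ for (C) and $M=I+\tau\mathcal A$ for (E).

### Proof of Theorem 3.1

In cases I and II, split $V=V_+\oplus V_-$ according to the sign of the eigenvalues of $\mathcal A$. In case III, put $V_+=V$ and $V_-=0$. In all cases $M^{-1}$ is a strict contraction on $V_+$, and $M$ is a strict contraction on $V_-$. Let $P_\pm$ be the orthogonal projections. Fix $P_-z_0$ and regard

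$$\zeta_t=M^{-t}P_+z_t$$

as a map $V_+\to V_+$ of the variable $P_+z_0$.

Call a continuous map $f:V_+\to V_+$ *volume-expanding* if $\operatorname{vol}f(\Omega)\ge\operatorname{vol}\Omega$ for every compact $\Omega$. This property passes to locally uniform limits. Indeed, the approximating images lie in shrinking neighbourhoods of the compact set $f(\Omega)$.

We claim that $\zeta_t$ is volume-expanding. By mollification we may assume that $\phi$ is smooth. Case I follows from case II by convergence of Euler's method. In (E), one layer acts on tangent vectors, and on differences of trajectories, by matrices

$$M+\tau\mathcal AE,\qquad E\text{ diagonal},\quad0\preceq E\preceq(\operatorname{Lip}\phi)I.$$

It suffices to prove that $\zeta_t$ is injective and has Jacobian determinant of modulus at least $1$.

**Step 1: the claim in case III.** Expanding in principal minors gives

$$\det(M+\tau\mathcal AE)=\sum_{J}\tau^{\#J}\det(\mathcal A_{JJ})\prod_{j\in J}(1+E_{jj})\ge\det M>0,$$

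because real skew-symmetric matrices have nonnegative determinants. Both matrices induce the identity on the quotient by $V$, so restricting them to $V$ does not change their determinants. This gives injectivity and the Jacobian bound.

**Step 2: the claim in case II.** Factor

$$M+\tau\mathcal AE=M(I+\mathcal BE),\qquad\mathcal B=\tau M^{-1}\mathcal A.$$

The matrix $\mathcal B$ is symmetric, positive on $V_+$ and negative on $V_-$. Its eigenvalues are at least $-\tau\Lambda/(1-\tau\Lambda)$. The step-size condition therefore gives $\langle E\delta,\mathcal BE\delta\rangle\ge-\langle\delta,E\delta\rangle$. For the form $Q(\delta)=\langle\delta,\mathcal B^+\delta\rangle$ on $V$, we obtain

$$Q(\delta+\mathcal BE\delta)=Q(\delta)+2\langle\delta,E\delta\rangle+\langle E\delta,\mathcal BE\delta\rangle\ge Q(\delta).$$

Rescale an eigenbasis of $\mathcal A$ so that $Q(\delta)=\delta_+^\top\delta_+-\delta_-^\top\delta_-$. In these coordinates $M=\operatorname{diag}(M_+,M_-)$ is diagonal, with $M_+\succeq I$ and $0\prec M_-\preceq I$. So $M$ does not decrease $Q$ either. A nonzero initial difference in $V_+$ keeps $Q>0$, and hence keeps a nonzero $V_+$ component. Thus $\zeta_t$ is injective.

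Let $F_\pm$ be the derivatives of $P_\pm z_t$ with respect to $P_+z_0$ in these coordinates, and put $\Gamma=F_+^\top F_+-F_-^\top F_-$. Initially $\Gamma=I$. Neither factor of a layer decreases $\Gamma$ in the semidefinite order. Hence $F_+$ is invertible, $K=F_-F_+^{-1}$ has operator norm below $1$, and

$$\det\Gamma=(\det F_+)^2\det(I-K^\top K).$$

The factor $I+\mathcal BE$ does not decrease $\det\Gamma$. The factor $M$ multiplies $\det F_+$ by $\det M_+$. It also replaces $K$ by $M_-KM_+^{-1}$, whose singular values are no larger. After $t$ layers,

$$(\det F_+)^2\ge\det\Gamma\ge(\det M_+)^{2t}.$$

This proves the claim.

**Step 3: the rates.** In (E) we have $\zeta_{t+1}-\zeta_t=\tau M^{-t-1}P_+\mathcal A\phi(z_t)$. In (C) we have $\dot\zeta_t=M^{-t}P_+\mathcal A\phi(z_t)$. Since $\phi$ is bounded, $\zeta_t$ converges, uniformly in $z_0$, to a volume-expanding map $\zeta$. Summing the tail gives $P_+z_t=M^t\zeta+O(1)$.

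Also $P_-z_t=O(1)$, and the component of $X_t$ in $\ker\mathcal A$ has bounded increments. Therefore

$$X_t=M^t\mathcal A^+\zeta+O(t).$$

The preimage under $\zeta$ of a proper subspace of $V_+$ is null. By Fubini's theorem, the same holds when $P_-z_0$ varies.

For each eigenvalue $\mu>0$, the normal matrix $M$ has norm $r(\mu)>1$ on $V_+\cap\operatorname{im}P_\mu$. For almost every input, $\mathcal A^+\zeta$ has a nonzero component in the subspace where this norm is attained. Then $\|P_\mu X_t\|\asymp r(\mu)^t$ for every $\mu>0$, while $\|\Pi X_t\|=O(t)$. Equation (1) completes the proof. ∎

### An invariant cone

**Lemma A.1.** *Let $V_1\ne0$ and $V_2$ be finite-dimensional normed spaces, and give $V_1\oplus V_2$ the maximum norm. Suppose a linear map $M$ preserves both summands, with $\|MY\|\ge a\|Y\|$ on $V_1$ and $\|MZ\|\le b\|Z\|$ on $V_2$, where $a>b$. Let $N$ be $\ell$-Lipschitz, with $N(0)=0$ and $\ell\le(a-b)/4$.*

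*Then almost every orbit $Y_t+Z_t$ of $M+N$ satisfies*
$$\liminf_{t\to\infty}\frac{\|Y_t\|}{(a-\ell)^t}>0,\qquad\limsup_{t\to\infty}\frac{\|Z_t\|}{\|Y_t\|}\le\frac{2\ell}{a-b}.$$

*Proof.* Let $\mathcal C=\{Y+Z:\|Z\|\le\|Y\|,\ Y\neq0\}$. Suppose the difference $Y+Z$ of two orbits lies in $\mathcal C$. The next difference $Y'+Z'$ satisfies

$$\|Y'\|\ge(a-\ell)\|Y\|,\qquad\|Z'\|\le b\|Z\|+\ell\|Y\|.$$

Since $b+\ell<a-\ell$, the difference stays in $\mathcal C$ and grows at least like $(a-\ell)^t$.

An orbit that never enters $\mathcal C$ has norm $\|Z_t\|\le(b+\ell)^t\|Z_0\|$. So two distinct such orbits cannot start in the same translate of $V_1$. Their initial points form a Borel set, which is null by Fubini's theorem.

For any other orbit, apply the two inequalities to its difference from the zero orbit. This gives the growth bound. It also shows that $\eta_t=\|Z_t\|/\|Y_t\|$ eventually satisfies $\eta_{t+1}\le(b\eta_t+\ell)/(a-\ell)$. Hence $\limsup\eta_t\le\ell/(a-b-\ell)\le2\ell/(a-b)$. ∎

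### Proof of Theorem 3.2

Conjugation by $\operatorname{diag}(I,-I)$ sends $\Theta$ to $-\Theta$, so the spectrum of $\Theta$ is symmetric about $0$. For (E) and (C) respectively, this gives

$$r(\mu)^2=\max_{\theta\in\operatorname{spec}\Theta}\big(1+2\tau\sqrt\mu\,|\operatorname{Re}\theta|+\tau^2\mu|\theta|^2\big),\qquad r(\mu)=\max_{\theta\in\operatorname{spec}\Theta}e^{\sqrt\mu\,|\operatorname{Re}\theta|}.$$

Under the hypotheses, $r$ is strictly increasing and $r(0)=1$.

**Part (b).** Let $u,w$ be a singular pair of $B$ with singular value $\sqrt\mu>0$. The row vector $(u^\top x_t,w^\top y_t)$ equals its initial value times $M_\mu^t$. These vectors, together with the constant component $\Pi X_t$, form orthogonal coordinates on the space of signals. By the Jordan form, $\|P_\mu X_t\|\asymp t^{m(\mu)-1}r(\mu)^t$ for every eigenvalue $\mu$, outside a finite union of proper subspaces of inputs. Now apply (1).

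**Part (a).** Let $V_1$ be the real generalized eigenspace of $M$ for the eigenvalues of modulus $r(\mu_1)$. Let $V_2$ be the complementary spectral subspace. Strict monotonicity of $r$ gives $V_1\subseteq\operatorname{im}P_{\mu_1}$.

Choose $1<b<a<r(\mu_1)$ with $b$ above the spectral radius on $V_2$. Choose norms on $V_1$ and $V_2$ for which the bounds of Lemma A.1 hold.

The time-one map is $M+N$, with $N(0)=0$ and $\operatorname{Lip}N\le C\varepsilon$. For (E) this is immediate. For (C) it follows from Duhamel's formula and Gronwall's inequality, which give the same estimate for all times in $[0,1]$.

For small $\varepsilon_0$, Lemma A.1 shows that almost every trajectory $X_t=Y_t+Z_t$ grows exponentially and satisfies

$$\limsup_{t\to\infty}\|Z_t\|/\|Y_t\|\le C\varepsilon.\tag{6}$$

Finally, (1) gives $\mu_1-\mathcal R_t\le\mu_1\|Z_t\|^2/\|X_t\|^2$. ∎

## B Proofs for Section 4

### Proof of Lemma 4.1

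To the simplex with vertex indices $j_0<\dots<j_{i-1}$, assign the Vandermonde determinant

$$\nu=\det(j_a^{\,k})_{0\le a,k\le i-1}=\prod_{a<b}(j_b-j_a)>0.$$

Consider an $i$-simplex $j_0<\dots<j_i$ and the matrix with rows $(1,j_a^0,j_a^1,\dots,j_a^{i-1})$. Expanding its determinant along the first column gives the value of $B_i^\top\nu$ on that simplex. The first two columns coincide, so $B_i^\top\nu=0$.

In the normalized case, use $W_{i-1}^{1/2}\nu$ instead. Copy this vector into every channel and rescale to obtain $h$. For $i=1$ we have $\nu=\mathbf 1$, which works for any orientation. ∎

### Drift estimates

Let $\rho=\sigma_\alpha$. Put $\Sigma_t=\int_0^t\|p_s\|\,ds$ for (C) and $\Sigma_t=\tau\sum_{s<t}\|p_s\|$ for (E). We have

$$\sigma_\alpha(z)=\tfrac{1+\alpha}2z+\tfrac\varepsilon2|z|,\qquad \Pi z_t=0,\qquad\langle h,p_t\rangle=0.$$

Hence $\langle h,\sigma_\alpha(p_t)\rangle\ge\frac\varepsilon2h_{\min}\|p_t\|$. The signal $(h,0)$ is harmonic and has norm $1$. So, even for layer-dependent weights,

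$$\|x_t\|\le\|x_0\|+\Sigma_t,\qquad\|\Pi X_t\|\ge\tfrac\varepsilon2h_{\min}\Sigma_t-\|x_0\|,\qquad\|\Pi\sigma_\alpha(z_t)\|\le\tfrac\varepsilon2\|z_t\|.\tag{7}$$

Now let the weights be shared, and let $t\ge1$. We have $\|q_t\|\le\Lambda\|x_t\|$. For (E) and (C) respectively,

$$\|p_t\|\le\|p_{t-1}\|+\tau\Lambda\|q_{t-1}\|,\qquad\|p_t\|\le\int_{t-1}^t\|p_s\|\,ds+\Lambda\sup_{s\le t}\|q_s\|.$$

It follows that

$$\|z_t\|\le C(\|x_0\|+\Sigma_t),\tag{8}$$

where $C$ is independent of $\alpha$ and uniform for $\tau$ in compact subsets of $(0,\infty)$.

### Proof of Proposition 4.2

**Part (a).** The map $M$ fixes $\ker\mathcal A$ pointwise, so $\mathcal A$ is injective on $V_1$. Decrease $\varepsilon_0$ if necessary. By (6), almost every trajectory eventually satisfies $\|X_t\|\le C\|z_t\|$.

These trajectories are unbounded, so (8) gives $\Sigma_t\to\infty$. Then (7) and (8) give $\liminf\|\Pi X_t\|/\|X_t\|\ge c\varepsilon$. Apply (1).

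**Part (b).** We have

$$\|By_t\|\le\|By_{t-1}\|+\tau\mu_1\theta_{\max}\|x_{t-1}\|,\qquad\|By_{t-1}\|\le\frac{\|p_{t-1}\|}{\theta_{\min}}\le\frac{\Sigma_t}{\tau\theta_{\min}}.$$

With (7), this gives $\mathcal E(X_t)^{1/2}\le C(\|x_0\|+\Sigma_t)$. Unbounded energy forces $\Sigma_t\to\infty$. So (7) yields $\mathcal E(X_t)\le C\varepsilon^{-2}\|\Pi X_t\|^2$ for large $t$.

Since $\|X_t-\Pi X_t\|^2\le C\mathcal E(X_t)$, we get $\|X_t\|^2\le C\varepsilon^{-2}\|\Pi X_t\|^2$. Apply (1). ∎

### Notation for skew-symmetric weights

From now on $\Theta$ is skew-symmetric and invertible. Put $Ay=By\Phi$. Then $p=Ay$, $q=-A^*x$ and $\ker\mathcal A=\ker L$. Moreover,

$$\theta_{\min}^2\mathcal E(X)\le\|z\|^2\le\theta_{\max}^2\mathcal E(X).\tag{9}$$

Define $H=\langle z,\rho(z)\rangle$ and the virial $J=\langle A^+p,q\rangle$. For $\rho=\sigma_\alpha$, we have $\alpha\|z\|^2\le H\le\|z\|^2$ and $\|\rho(z)\|^2\le H$.

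### Proof of Theorem 4.3

**Part (a).** Let $\mathcal F(z)=\sum_j\int_0^{z_j}\rho$. This function is coercive and vanishes only at $0$. Along (C),

$$\dot{\mathcal F}=\langle\rho(z),\mathcal A\rho(z)\rangle=0.$$

So $z_t$ stays in a compact set that omits $0$. Now use (9).

**Part (b).** By (a), $\dot X$ and $J$ are bounded, and $H\ge H_*$ for some $H_*>0$. In particular $\|X_t\|=O(t)$.

We have $\dot p=A\rho(q)$ and $\dot q=-A^*\rho(p)$, with $p\in\operatorname{im}A$ and $q\in\operatorname{im}A^*$. Therefore

$$\dot J=\langle q,\rho(q)\rangle-\langle p,\rho(p)\rangle=H-2\langle p,\rho(p)\rangle.$$

Integrating gives

$$\int_0^t\langle p_s,\rho(p_s)\rangle\,ds\ge\tfrac12H_*t-O(1).\tag{10}$$

On $\operatorname{im}A$, set $g(p)=\langle h,\rho(p)\rangle=\langle h,\rho(p)-p\rangle\ge0$. A nonzero $p\in\operatorname{im}A$ is orthogonal to $h$, so it has a negative entry and $g(p)>0$. By compactness, $\langle p,\rho(p)\rangle\le H_*/4+Cg(p)$ along the trajectory. Now (10) gives

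$$\langle h,x_t-x_0\rangle=\int_0^tg(p_s)\,ds\ge ct-O(1).$$

Thus $\|X_t\|\asymp t$, and (a) gives $\mathcal R_t\asymp t^{-2}$.

For $\rho=\sigma_\alpha$, the quantity $H=2\mathcal F$ is constant and $\langle p,\rho(p)\rangle\le\|p\|\sqrt H$. So (10) gives $\liminf\Sigma_t/t\ge\sqrt H/2$. The non-harmonic part of $X_t$ is bounded. By (7), every limit point of $\|X_t\|/t$ lies in

$$\Big[\tfrac14\varepsilon h_{\min}\sqrt H,\ \tfrac12\varepsilon\sqrt{H/\alpha}\Big].$$

By (9), $H/\theta_{\max}^2\le\mathcal E\le H/(\alpha\theta_{\min}^2)$. These two bounds give (3).

**Part (c).** The operators of different couplings have orthogonal images, because $B_iB_{i+1}=0$. Their sum $\mathcal A$ is skew-symmetric, and $\|\mathcal AX\|^2$ is comparable to the full Dirichlet energy. So the proof of (a) applies.

The Lipschitz field $\mathcal A\rho(z)$ on $V$ has divergence zero almost everywhere, since $\operatorname{Tr}(\mathcal AS)=0$ for every diagonal $S$. Its flow therefore preserves volume on each compact sublevel set of $\mathcal F$. By Birkhoff's ergodic theorem, the limit

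$$v=\lim_{t\to\infty}\frac{X_t}t=\lim_{t\to\infty}\frac1t\int_0^t\rho(z_s)\,ds$$

exists for almost every $z_0$. Also $\mathcal Av=\lim z_t/t=0$.

Take $h$ for $i=1$, and evaluate $g$ on the vertex block of $z$. As in (b), $g>0$ outside a proper subspace of $V$. On the invariant set $\{v=0\}$, the time average of $g$ is zero. By Birkhoff's theorem, the integral of $g$ over the intersection of this set with any sublevel set is zero. So $\{v=0\}$ is null. Where $v\neq0$ we have $\|X_t\|\asymp t$, and the Rayleigh quotient is $\asymp t^{-2}$. ∎

### Proof of Theorem 4.4

Put $\xi=\varepsilon/\tau$, and let $\lambda$ be the smallest nonzero singular value of $\mathcal A$. All constants depend only on $B,\Theta,\alpha_0$. The input is non-harmonic, so $H_0>0$.

**Step 1: growth of the energy.** The function $H$ has gradient $2\sigma_\alpha$, and the slopes of $\sigma_\alpha$ lie in $[\alpha,1]$. The first-order term in $H_{t+1}-H_t$ vanishes by skew-symmetry. Hence

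$$\alpha\tau^2\|\mathcal A\sigma_\alpha(z_t)\|^2\le H_{t+1}-H_t\le\tau^2\|\mathcal A\sigma_\alpha(z_t)\|^2.\tag{11}$$

Since $z=\mathcal A\mathcal A^+z$, we have $H\le\lambda^{-1}\|z\|\,\|\mathcal A\sigma_\alpha(z)\|$. Therefore

$$1+\alpha^2\lambda^2\tau^2\le H_{t+1}/H_t\le1+\Lambda^2\tau^2.\tag{12}$$

In particular $H_t\to\infty$.

**Step 2: the lower bound in (4).** The discrete virial identity is

$$J_{s+1}-J_s=\tau\langle\sigma_\alpha(q_s),q_s\rangle-\tau\langle p_{s+1},\sigma_\alpha(p_s)\rangle.$$

Equivalently, $H_s=(J_{s+1}-J_s)/\tau+\langle p_s+p_{s+1},\sigma_\alpha(p_s)\rangle$. Sum over $s<t$, and use (12) and $|J_s|\le H_s/(2\alpha\lambda)$:

$$\frac{H_t-H_0}{\Lambda^2\tau^2}\le\sum_{s<t}H_s\le\frac{H_t+H_0}{2\alpha\lambda\tau}+\frac2\tau\sqrt{\frac{H_t}\alpha}\;\Sigma_t.$$

If $\tau\le\tau_0:=\alpha_0\lambda/\Lambda^2$, this yields $\liminf\Sigma_t/\sqrt{H_t}\ge c/\tau$. For $\tau_0\le\tau\le1/\Lambda$, the same bound follows from (8).

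By (7), $\liminf\|\Pi X_t\|/\sqrt{H_t}\ge c\xi$. Equation (1) gives $\Delta_t\ge\mu_1\|\Pi X_t\|^2/\mathcal E(X_t)$. The lower bound now follows from (9).

**Step 3: the upper bound in (4).** By (12), $\sum_{s<t}\sqrt{H_s}\le C\tau^{-2}\sqrt{H_t}$. The last estimate in (7) then gives

$$\limsup_{t\to\infty}\|\Pi X_t\|/\sqrt{H_t}\le C\xi.$$

Also $\|X_t-\Pi X_t\|\le\|z_t\|/\lambda$. Hence $\limsup\Delta_t\le C(1+\xi^2)$, which settles the case $\xi\ge c_0$.

For $\xi\le c_0$, let $V_1=\ker(\mathcal A^2+\Lambda^2I)\subseteq\operatorname{im}P_{\mu_1}$ and $V_2=V_1^\perp$. Let $\Lambda'<\Lambda$ be the norm of $\mathcal A$ on $V_2$. Apply Lemma A.1 with Frobenius norms and

$$a^2=1+\tau^2\Lambda^2,\qquad b^2=1+\tau^2\Lambda'^2,\qquad\ell=\sqrt2\,\tau\varepsilon\Lambda.$$

Here $a-b\ge\tau^2(\Lambda^2-\Lambda'^2)/3$, so the lemma applies when $c_0$ is small. For almost every trajectory $X_t=Y_t+Z_t$, it gives

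$$\limsup_{t\to\infty}\|Z_t\|/\|Y_t\|\le C\xi.\tag{13}$$

Moreover,

$$\Delta_t=\frac{\mu_1\|Z_t\|^2-\mathcal E(Z_t)}{\mu_1\|Y_t\|^2+\mathcal E(Z_t)}\le\frac{\|Z_t\|^2}{\|Y_t\|^2}.\tag{14}$$

This proves (a).

**Step 4: the constant in (5).** We have $\kappa\ne0$ because $\langle h,|u|\rangle>0$. By (a), it suffices to treat small $\tau$. We take $c_0\le1$, so $\varepsilon\le\tau$.

Now $V_1$ is spanned by $(u,0)$ and $(0,w)$. Write

$$\mathcal AY_t=\Lambda\|Y_t\|\,(u\cos\psi_t,-w\sin\psi_t),\qquad\eta_t=\|\mathcal AZ_t\|/\sqrt{H_t}.$$

By (13), $\eta_t\le Cc_0$ for large $t$. The layer is

$$X_{t+1}=MX_t+\tfrac{\tau\varepsilon}2(|z_t|-z_t),$$

and $M$ advances the phase by $\arctan(\tau\Lambda)$. So $\psi_{t+1}=\psi_t+\tau\Lambda+O(\tau^2)$. Also,

$$z_t/\sqrt{H_t}=(u\cos\psi_t,-w\sin\psi_t)+O(\varepsilon+\eta_t).$$

Let $P$ be the orthogonal projection onto $V_2$, and set $f(\psi)=P(|u||\cos\psi|,\,|w||\sin\psi|)$. From (11) and the layer equation,

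$$\gamma_t:=\sqrt{H_t/H_{t+1}}=1-\tfrac12\tau^2\Lambda^2+O\big(\tau^2(\tau+\eta_t)\big),$$

$$\frac{Z_{t+1}}{\sqrt{H_{t+1}}}=\gamma_tM\frac{Z_t}{\sqrt{H_t}}+\frac{\tau\varepsilon}2f(\psi_t)+O\big(\tau\varepsilon(\tau+\eta_t)\big).\tag{15}$$

There is a $\pi$-periodic function $\chi:\mathbb R\to V_2$, with Lipschitz derivative, that solves

$$\Lambda\chi'-\mathcal A\chi=f-\tfrac2\pi\kappa.$$

To see this, split $V_2$ into $\ker\mathcal A$ and its orthogonal complement. On $\ker\mathcal A$, the right side has mean zero. On the complement, the eigenvalues of $\mathcal A$ are imaginary with modulus in $(0,\Lambda)$, so $I-e^{\pi\mathcal A/\Lambda}$ is invertible.

Define

$$U_t=\frac{Z_t}{\sqrt{H_t}}-\frac\varepsilon2\chi(\psi_t)-\frac{2\xi}{\pi\Lambda^2}\kappa.$$

Up to errors $O(\tau\varepsilon(\tau+\eta_t))$, we have

$$\frac\varepsilon2\big(\gamma_tM\chi(\psi_t)-\chi(\psi_{t+1})\big)=-\frac{\tau\varepsilon}2f(\psi_t)+\frac{\tau\varepsilon}\pi\kappa,\qquad(\gamma_tM-I)\frac{2\xi}{\pi\Lambda^2}\kappa=-\frac{\tau\varepsilon}\pi\kappa.$$

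These two terms cancel the forcing in (15). Thus

$$U_{t+1}=\gamma_tMU_t+O\big(\tau\varepsilon(\tau+\eta_t)\big).$$

For small $\tau$ and $c_0$, the norm of $\gamma_tM$ on $V_2$ is at most $1-c\tau^2$. Since $\mathcal A\kappa=0$, we also have $\eta_t\le\Lambda\|U_t\|+O(\varepsilon)$. Therefore

$$\|U_{t+1}\|\le(1-c\tau^2+Cc_0\tau^2)\|U_t\|+C\tau^2\varepsilon.$$

After decreasing $c_0$, this gives $\limsup\|U_t\|=O(\varepsilon)$. Hence, for large $t$,

$$\frac{Z_t}{\sqrt{H_t}}=\frac{2\xi}{\pi\Lambda^2}\kappa+O(\varepsilon),\qquad\frac{\mathcal E(Z_t)}{H_t}=O(\varepsilon^2),\qquad\frac{\|Y_t\|}{\sqrt{H_t}}=\frac{1+O(\varepsilon)}\Lambda.$$

Substituting these into the identity in (14), with $\varepsilon=\xi\tau$, gives (5). ∎
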